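# Splitting the Core of a Core-Periphery Community

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Su and Marbach, one core agent collects the content of $K$ periphery agents, which takes a rate budget of order $K$. We ask whether small core agents that follow one another can replace it at the same total budget. We assume that there is no reading cost or outside content, and that interest probabilities are bounded away from zero. The objective of the single core agent then extends to several agents in two ways, with exponentially different answers. If core agents maximize the utility of the community, the best Nash equilibrium asymptotically matches the single agent exactly when the budget allowed to each grows faster than $\log K$. If each maximizes the value of its own feed to its audience, the threshold is $\sqrt K$. We determine the exact cost of splitting in the first case, and also in the second for identical interests and large enough budgets.

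## 1 Introduction

Many online communities are organized around core agents, who gather the content of the other members and pass it on. Su and Marbach [1] model such a community as a game in which following an agent at rate $\mu$ delivers its content with delay $1/\mu$. Their community has a single core agent, whose rate budget has to grow in proportion to the number $K$ of periphery agents.

In this paper we ask how small the core agents can be if they share this work. We keep the total budget of the core fixed, cap the budget of each core agent at $M_c$, and let core agents follow one another. We leave out reading costs and outside content, and assume that interest probabilities are bounded away from zero.

The answer depends on a distinction that a single core agent hides. That agent maximizes the value of its feed to its audience, and in doing so also maximizes the utility of the community. With several core agents these objectives differ, because a feed gains value from content that the audience already receives elsewhere.

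Under the community objective, splitting the core costs the same as an extra delay of $3\log_3K/M_c$. Under the audience objective, the best equilibrium gives an average utility of order $\min\{K,M_c^2\}$, however many core agents there are. For identical interests and large enough budgets, its extra delay is asymptotically $\sqrt K/M_c$. All proofs are in the appendix.

## 2 Related Work

Su and Marbach [1] introduce the utility and the core objective that we use. They remark that their results extend to several core agents, but do not analyze core agents that follow each other. Our proofs do not rely on their results.

The closest other work is by Jiang et al. [3], who compare selfish and optimal allocations of attention budgets on a given graph. They find that selfish allocation performs well on well-connected graphs and poorly on tree-like ones. Kossinets et al. [2] study how reallocating rates changes shortest-path delays. Hegde et al. [4] let agents choose whom to follow in a model without delay, and find nearly optimal equilibria when interests are homogeneous. Stars and core-periphery networks also arise as equilibria in [5–7].

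Hierarchies of logarithmic depth are classical in organization theory [8,9], and the tree behind Proposition 1 is of this kind. Several of our other tools also have known ancestors. Lemma 3 is a Kraft inequality for unequal letter costs [10]. Lemma 4 is a form of the square-root capacity assignment [11]. Trees with links back to the root appear in the equilibria of bounded budget connection games [12]. We verify best responses by a dual solution, as in facility location [13].

In summary, the inefficiency in [3] depends on a graph that restricts whom agents can follow. Here every link is available, and the size of the core, its budgets and the equilibrium are all chosen optimally. To our knowledge, the square-root threshold that remains and the two exact delay formulas are new.

## 3 Core-Periphery Community

**Periphery Agents $C_p$:** There are $K$ periphery agents, who produce and consume content. Each has rate budget $M_p$. Agent $y$ is interested in an item of agent $z$ with probability $p(z|y)$, where
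$$0<p_0\le p(z|y)\le 1 .$$
This covers the functions $p(z|y)=f(\|z-y\|)$ of [1] whenever $f$ is positive at the largest distance between two agents. We say that interests are *identical* if $p\equiv1$.

**Core Agents $C_c$:** A core is a finite set of agents $x$, with budgets $M(x)>0$, who relay content but produce none. It is *admissible* if
$$M(x)\le M_c\quad(x\in C_c),\qquad \sum_{x\in C_c}M(x)\le BK .$$

The positive constants $B$, $M_p$ and $p_0$ are fixed. All asymptotic statements refer to $K\to\infty$ with $M_c=M_c(K)\to\infty$.

## 4 Utility of Periphery Agents

Each agent $v$ follows other agents $v'$ at rates $\mu(v'|v)\ge0$ whose sum is at most its budget. This creates a link from $v'$ to $v$ with delay $1/\mu(v'|v)$, where $1/0=\infty$. As in [1], only core agents relay. A *route* is a nonempty sequence of consecutive links whose intermediate agents are in the core. Let $d(v'|v)$ be the smallest total delay of a route from $v'$ to $v$.

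We choose units so that the delay sensitivity $\alpha$ and the production rate $r_p$ of [1] equal 1. The utility of $y\in C_p$ and the welfare of the community are
$$U(y)=\sum_{z\in C_p}p(z|y)e^{-d(z|y)},\qquad W=\frac1{K^2}\sum_{y\in C_p}U(y).$$

Each item counts once, and we keep the term $z=y$. With one core agent, these two conventions change the utility of [1] by $O(1)$. We also omit the reading cost and the outside platforms of [1]. The reading cost is a constant when everyone receives everything, but it can affect deviations, so omitting it is a real restriction.

**Utility with a Single Core Agent:** Let $w_z=\frac1K\sum_yp(z|y)$. Suppose that one core agent follows each $z$ at rate $\mu_z$, and that all periphery agents follow it at rate $M_p$. The welfare is then
$$H(\mu)=\frac{e^{-1/M_p}}K\sum_{z\in C_p}w_ze^{-1/\mu_z}.$$
Our benchmark is the undivided core,
$$W_1=\max\{H(\mu):\mu\ge0,\ \|\mu\|_1\le BK\}\ \ge\ p_0e^{-1/M_p-1/B}.$$

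## 5 Agents' Decisions and Interactions

### 5.1 Decision Problems

Each periphery agent $y$ maximizes $U(y)$. For the core agents we consider two objectives.

In the **audience game**, core agent $x$ maximizes
$$V(x)=\sum_{y\in C_p}\sum_{z\in C_p}p(z|y)\,e^{-d(z|x)-d(x|y)} .$$
This is the core objective of [1], with routes in place of single links.

In the **team game**, every core agent maximizes $W$. Up to scale, $W$ is the sum of the periphery utilities, which is the potential function of [1]. With the single core agent of [1], the two objectives lead to the same decisions.

### 5.2 Nash Equilibrium

An allocation of rates is a *Nash equilibrium* if no agent can increase its objective by changing its own rates within its budget.

**Definition 1.** $W_{\rm team}$ and $W_{\rm aud}$ are the suprema of $W$ over all admissible cores and all Nash equilibria of the team game and the audience game, respectively.

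The empty core has an equilibrium, so both quantities are defined. Both are nondecreasing in $M_c$.

## 6 Structural Properties of a Split Core

### 6.1 Core Agents that Act as a Team

We first determine the loss that no organization of the core can avoid.

**Proposition 1.** *We have*
$$W_{\rm team}=(1+o(1))\exp\Big(-\frac{3\log_3K}{M_c}\Big)\,W_1 .$$
*The upper bound holds for every allocation on every admissible core.*

In particular, $W_{\rm team}/W_1\to1$ if and only if $M_c/\log K\to\infty$. The bound is approached by a hierarchy whose upper members each follow three others.

### 6.2 Condition for Core Agents to Collect Content

Call a core agent a *collector* if it follows some periphery agent and has a route of finite delay to some periphery agent. All content delivered by the core enters it through a collector.

**Proposition 2.** *For every $K$, in every Nash equilibrium of the audience game, every collector $x$ and every $y\in C_p$ satisfy*
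$$U(y)\le\frac{M_p}{p_0}\big(1+3M(x)^2\big).$$

The reason is that a small core agent would rather copy a large feed than follow an individual. If $W$ is bounded away from zero, every collector must therefore have a budget of order at least $\sqrt K$, and there are only $O(\sqrt K)$ collectors.

### 6.3 The Square-Root Threshold

The next result shows that this order is attained.

**Proposition 3.** *We have $W_{\rm aud}=\Theta(\min\{1,M_c^2/K\})$. Moreover, $W_{\rm aud}/W_1\to1$ if and only if $M_c/\sqrt K\to\infty$.*

For example, let $M_c=(\log K)^2$. A team then loses a vanishing fraction of $W_1$, while every equilibrium of the audience game has welfare $O((\log K)^4/K)$.

The equilibria that we construct are exact. Content climbs a tree of core agents, and every other core agent also follows the root. The periphery agents follow only the root, so they see a single core agent although the core has an unbounded number of members.

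### 6.4 The Cost of Serving an Audience

For identical interests we also obtain the constant.

**Proposition 4.** *If interests are identical, $B\ge2$ and $M_c\ge5B\sqrt K$, then*
$$W_{\rm aud}=(1+o(1))\exp\Big(-\frac{\sqrt K}{M_c}\Big)\,W_1,\qquad W_1=e^{-1/M_p-1/B}.$$

The intuition is as follows. A collector that follows individuals at rate $s$ will follow a feed of $K$ individuals at rate about $s\sqrt K$. This leaves a fraction $1-s\sqrt K/M_c$ of its budget for collecting. Hence $s=B(1-s\sqrt K/M_c)$, which gives $1/s=1/B+\sqrt K/M_c$.

## 7 Conclusions

Without reading costs or outside content, and for interest probabilities bounded away from zero, we obtained the following results.

a) **Teams:** Core agents that maximize the utility of the community can replace a single core agent exactly when $M_c/\log K\to\infty$ (Proposition 1).

b) **Audiences:** For core agents that serve their own audience, the condition is $M_c/\sqrt K\to\infty$. For $M_c=o(\sqrt K)$, the welfare of every equilibrium tends to zero (Propositions 2 and 3).

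c) **Delay:** The effective extra delay is $3\log_3K/M_c$ for a team. Under the assumptions of Proposition 4, it is $\sqrt K/M_c$ in the audience game.

We have not determined the exact audience constant outside the ranges of Propositions 3 and 4, or the effect of a positive reading cost.

## A PROOF OF PROPOSITION 1

We first collect facts about a single link, which are used throughout the appendix. We then bound how fast a core can merge content, and match the bound with a tree.

### A.1 Rates at a Given Price

For $s,d\ge0$ and $0\le\varepsilon\le\frac12$, the inequality $te^{-t}\le1/e$ gives
$$e^{-1/s}\le s/e,\qquad e^{-d/(1-\varepsilon)}\ge e^{-d}-\varepsilon. \tag{1}$$

For a price $\lambda>0$, let $\Phi(S)=\max_{s\ge0}(Se^{-1/s}-\lambda s)$. The rate $0$ is a maximizer exactly when $S\le e\lambda$. For $S\ge e\lambda$, differentiation shows that there is a unique positive maximizer $\nu=\nu(S)\ge1$, and that
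$$\lambda\nu^2=Se^{-1/\nu},\qquad \Phi(S)=Se^{-1/\nu}(1-1/\nu),\qquad \frac S{e\lambda}\le\nu^2\le\frac S\lambda. \tag{2}$$

Every number that is at least 1 equals $\nu(1)$ for some price. Applying this to $B/\beta$ gives, for $0<\beta\le B$ and $b\ge0$,
$$\|b\|_1\le BK\quad\Longrightarrow\quad \frac1K\sum_ze^{-\beta/b_z}\le e^{-\beta/B}. \tag{3}$$

Call a vector $\mu$ *priced* if, for some $\lambda$, each $\mu_z$ attains $\Phi(w_z)$. Let $L=\sqrt{e/p_0}\,\max\{1,B\}$.

**Lemma 1.**

*(a) A priced vector with $\|\mu\|_1\le BK$ has $\lambda\ge L^{-2}$ and entries in $\{0\}\cup[1,L]$.*

*(b) For every $N>0$, some priced vector has $N-1\le\|\mu\|_1\le N$.*

*(c) A priced vector with $\|\mu\|_1\ge(1-\varepsilon)BK$, where $0\le\varepsilon\le\frac12$, has $H(\mu)\ge W_1-\varepsilon$.*

*Proof.* (a) If some entry is zero, then $e\lambda\ge p_0$. Otherwise some positive entry is at most $B$, and (2) gives $e\lambda B^2\ge p_0$. In both cases $\lambda\ge L^{-2}$, and (2) bounds the entries.

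(b) As $\lambda$ decreases, the entry $\mu_z$ is zero until $\lambda=w_z/e$. There it may be either 0 or 1, and afterwards it grows continuously without bound. If we switch entries one at a time, the norm never jumps by more than 1.

(c) A priced vector maximizes $H$ among vectors of no larger norm. Compare it with $1-\varepsilon$ times a vector attaining $W_1$, and use (1). ∎

### A.2 Upper Bound

Let $\kappa=3/\ln3$, $\theta=M_c/\kappa$ and $\tau=(\ln K)/\theta=3\log_3K/M_c$.

**Lemma 2.** *If finitely many positive numbers $s_i$ sum to at most $M$, then $\sum_ie^{-M/(\kappa s_i)}\le1$.*

*Proof.* Suppose not. Then for some $\theta'>M/\kappa$ the numbers $q_i=e^{-\theta'/s_i}$ sum to 1. With $g(q)=1/\ln(1/q)$, we get $\sum g(q_i)=\sum s_i/\theta'<\kappa$. We show that in fact $\sum g(q_i)\ge\kappa$ whenever $q_i\in(0,1)$ sum to 1.

The ratio $g(q)/q$ decreases on $(0,1/e]$, so merging two entries below $e^{-2}$ does not increase the sum. We may thus assume that at most one entry is below $e^{-2}$. Since $g$ is convex on $[e^{-2},1)$, we may assume that the other $n$ entries are equal.

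If there is no small entry, the sum is $n/\ln n\ge\kappa$. If there is one, the common value of the others is at most $1/3$ for $n\ge3$, and at least $(1-e^{-2})/2>0.43$ for $n\le2$. On $(0,1/3]\cup[0.43,1)$ we have $q\ln(1/q)\le1/\kappa$. So every entry satisfies $g(q)\ge\kappa q$, and the sum is again at least $\kappa$. ∎

For each core agent $x$, fix a tree of shortest routes into $x$. If $d(z|x)<\infty$, write $d(z|x)=a_z+\ell_z$, where $a_z$ is the delay of the first link.

**Lemma 3.** *For every core agent $x$, we have $\sum_ze^{-a_z-\theta\ell_z}\le2M_c$.*

*Proof.* For a core agent $v$ in the tree, let $Q(v)$ be the same sum over the routes through $v$, cut off at $v$. We prove $Q(v)\le2M_c$ by induction from the leaves.

Suppose that $v$ spends $\xi M_c$ on periphery agents. Its rates $s_i$ to its core children sum to at most $(1-\xi)M_c$. By Lemma 2 and $s_i\le M_c$,
$$\sum_ie^{-\theta/s_i}\le e^{-\xi/\kappa}\sum_ie^{-(1-\xi)M_c/(\kappa s_i)}\le3^{-\xi/3}\le1-\xi/4 .$$
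With (1), this gives $Q(v)\le\xi M_c/e+(1-\xi/4)\,2M_c\le2M_c$. ∎

Now fix $y\in C_p$, take $\theta\ge1$, and let $\varepsilon=M_c^{-1/2}$. A shortest route to $y$ is either a direct link, or can be taken to run through the tree of a core agent $x$ and then along the link from $x$ to $y$.

Direct links contribute at most $M_p/e$ to $U(y)$. By Lemma 3, the routes with $\ell_z<\tau-\varepsilon$ contribute at most
$$\sum_xe^{-1/\mu(x|y)}\,2M_c\,e^{(\theta-1)(\tau-\varepsilon)}\le\frac{2M_pM_c}{e}\,e^{-(\theta-1)\varepsilon}\,Ke^{-\tau}.$$
Both contributions are $o(Ke^{-\tau})$, since $M_c\to\infty$ and $Ke^{-\tau}=K^{1-1/\theta}\to\infty$.

Every remaining route has delay at least $1/\mu_z+\tau-\varepsilon+1/M_p$, where $\mu_z=\max_{x\in C_c}\mu(z|x)$. As $\|\mu\|_1\le BK$, summing over $y$ gives
$$W\le e^{-\tau+\varepsilon}W_1+o(e^{-\tau})=(1+o(1))e^{-\tau}W_1 .$$

### A.3 Lower Bound

We may assume $M_c\le\sqrt K$, since $\tau=o(1)$ at that value. Fix a small $\varepsilon>0$. By Lemma 1, take a priced $\mu$ with $\|\mu\|_1\le(1-\varepsilon)BK$ and $H(\mu)\ge W_1-\varepsilon-o(1)$. We build the core in three layers.

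1. Pack the agents with $\mu_z>0$ greedily into $O(K/M_c)$ groups of total rate at most $M_c$. Each group gets a collector that follows it at these rates, with exactly the budget that this needs.
2. Divide the collectors into $n=O(K/M_c^{3/2}+1)$ batches of size at most $\lceil\sqrt{M_c}\,\rceil$. Each batch gets an agent of budget $M_c$ that follows its members at equal rates.
3. Make these $n$ agents the leaves of a tree with depth at most $\lceil\log_3n\rceil$, at most $n$ inner nodes, and at most three children per node. Each inner node has budget $M_c$ and follows each child at rate $M_c/3$.

The last two layers use a budget of at most $2nM_c=o(K)$, so the core is admissible. They add a delay of at most $\tau+o(1)$. If all periphery agents follow the root, then $W\ge e^{-\tau-o(1)}H(\mu)$.

On this core, $W$ is a continuous function on a compact set of allocations. A maximizer is a Nash equilibrium of the team game, because the rates of a periphery agent $y$ affect only the term $U(y)$. Letting $\varepsilon\to0$ completes the proof of Proposition 1. ∎

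## B PROOF OF PROPOSITION 2

Let $x$ be a core agent with a route of finite delay to the periphery. The delays $d(x|y)$ do not depend on the rates of $x$, since a shortest route from $x$ never returns to $x$. Maximizing $V(x)$ is therefore the same as maximizing
$$F_x=\sum_zw_x(z)e^{-d(z|x)},\qquad w_x(z)=\frac{\sum_yp(z|y)e^{-d(x|y)}}{\sum_ye^{-d(x|y)}}\in[p_0,1].$$

**Lemma 4.** *In an equilibrium of the audience game, every collector $x$ has a number $\lambda_x>0$ such that*
$$F_x=\lambda_x\sum_v\mu(v|x)^2,\qquad \lambda_x\,\mu(z|x)^2\le e^{-1/\mu(z|x)}\quad(z\in C_p).$$

*Proof.* Fix shortest routes into $x$ and group them by their last link. Then $F_x=\sum_vS_ve^{-1/\mu(v|x)}$, where $v$ ranges over the agents that $x$ follows, and $S_v\le1$ for $v\in C_p$.

For any other rates of $x$, the same expression with the same $S_v$ is a lower bound on $F_x$. So the equilibrium rates maximize this expression among rates with the same sum. Its partial derivatives $S_ve^{-1/\mu(v|x)}/\mu(v|x)^2$ thus have a common value $\lambda_x$, which is positive because $F_x>0$. Both claims follow. ∎

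Let $x$ be a collector with budget $M$ that follows some periphery agent at rate $s>0$. Put $t=1/s-1/M\ge0$. Lemma 4 gives $F_x\le M^2e^{-1/s}/s^2$. Since $1+Mt\le\max\{1,2M\}e^{t/2}$, we obtain
$$e^{1/M}F_x\le(1+Mt)^2e^{-t}\le\max\{1,4M^2\}. \tag{4}$$

For a core agent $v$, let $D(v)=\sum_ze^{-d(z|v)}$. Fix shortest routes into $v$, and write
$$\sum_zw_x(z)e^{-d(z|v)}=S'+S'',$$
where $S'$ comes from the routes that visit $x$. Then $S'\le F_x$. Also $e^{-1/M}S''\le F_x$: either $v=x$ and $S''=0$, or $x$ could spend its whole budget on $v$. By (4),
$$p_0D(v)\le(1+e^{1/M})F_x\le2\max\{1,4M^2\}.$$

Set $D(v)=1$ for $v\in C_p$. Using (1),
$$U(y)\le\sum_ve^{-1/\mu(v|y)}D(v)\le\frac{2M_p}{ep_0}\max\{1,4M^2\}\le\frac{M_p}{p_0}(1+3M^2).\qquad∎$$

## C PROOF OF PROPOSITION 3

We first construct equilibria. We then bound from below the budget that collectors spend on other core agents, and combine the two results.

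### C.1 An Equilibrium Hierarchy

**Lemma 5.** *Fix $\varepsilon\in(0,1)$ and $k=\lceil36/p_0^4\rceil$. For each $K$ let $\mu$ be a priced vector, with $N=\|\mu\|_1$ and $R=\|\mu\|_2$. Suppose that*
$$M_c=o(N),\qquad \sqrt k\,R\le(1-\varepsilon)M_c,\qquad \frac N{BK}+\frac R{M_c}\le1-\varepsilon .$$
*Then for large $K$, some admissible core has an equilibrium of the audience game with $W=(1-o(1))H(\mu)$.*

*Proof.* We use the price $\lambda$ of $\mu$ throughout. All estimates are uniform over agents. By Lemma 1(a), $N\le R^2\le LN$.

**Step 1: The tree.** Take
$$m=\Big\lceil\frac{(1+\varepsilon)N}{M_c-R}\Big\rceil$$
collectors. Then $m\to\infty$, $m=O(R)$ and $N/m\to\infty$. Sort the agents with $\mu_z>0$ by $\mu_z$, and deal them to the collectors in turn. Each collector follows its agents at the rates $\mu_z$. These rates sum to $N/m+O(1)$, and their squares sum to $R^2/m+O(1)$.

Take a complete $k$-ary tree of further core agents, with root $r$ and depth $h$, where $k^h\le m^{2/3}<k^{h+1}$. Attach the collectors as evenly as possible to its nodes of depth $h$, so that each gets $\Theta(m^{1/3})$ children.

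Let $T_x$ be the set of periphery agents below $x$, and let $\sigma_x$ be the fraction of the collectors in the subtree of $x$. Then $\sigma_x\sim k^{-j}$ at depth $j\le h$, and $\sigma_x=1/m$ for collectors.

**Step 2: The rates.** Write $t(v,x)$ for the delay from $v$ up the tree to $x$. Working upwards, let the parent of each core agent $x\ne r$ follow it at rate
$$\nu_x=\nu(S_x),\qquad S_x=\sum_{z\in T_x}w_ze^{-t(z,x)}.$$
Then let each core agent $x\ne r$ follow the root at rate
$$\rho_x=\nu(S'_x),\qquad S'_x=\sum_{z\in T_r\setminus T_x}w_ze^{-t(z,r)}.$$
Every periphery agent follows $r$ at rate $M_p$. The budget of a core agent is the sum of its rates.

By (2), a collector has $S_x\sim\lambda R^2\sigma_x$. Suppose that $S_v\ge\lambda R^2\sigma_v/2$ for all core agents $v$ strictly below $x$. Then $\nu_v\ge R\sqrt{\sigma_v}/3$ by (2). Summing a geometric series, the delay from a collector below $x$ up to $x$ is $O(\sqrt m/R)=o(1)$, and so $S_x\sim\lambda R^2\sigma_x$. By induction, all rates are well defined, and
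$$\nu_x\sim R\sqrt{\sigma_x}\to\infty,\qquad \rho_x\sim R\sqrt{1-\sigma_x}.$$
In particular, $W=e^{-1/M_p}S_r/K=(1-o(1))H(\mu)$.

Recall that $\sqrt k\ge6/p_0^2$. For large $K$, every core agent $v\ne r$ therefore satisfies
$$\begin{gathered}0.98R\le\rho_v\le1.01R,\qquad 0.96\lambda R^2\le S'_v\le\lambda R^2,\\ S_v\le1.01\lambda\nu_v^2,\qquad t(v,r)\le1.21/\nu_v,\qquad \nu_v\le0.17p_0^2R .\end{gathered} \tag{5}$$
Also $\nu_v\le0.17\nu_{v'}$ for every proper ancestor $v'\ne r$ of $v$.

**Step 3: The core is admissible.** The root has budget $(1+o(1))\sqrt kR\le M_c$. Each of the other $O(m^{2/3})$ inner nodes has budget at most $(2+o(1))R$. A collector has budget
$$(1+o(1))\Big(R+\frac{M_c-R}{1+\varepsilon}\Big)\le M_c .$$
The last hypothesis implies $N\le(1-\varepsilon)(1-R/M_c)BK$. So the total budget is
$$N+(1+o(1))mR\le\frac{(1+\varepsilon+o(1))N}{1-R/M_c}\le(1-\varepsilon^2+o(1))BK .$$

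**Step 4: No core agent can gain.** Fix a core agent $x$. The delay $d(x|y)$ is the same for all $y\in C_p$, so $w_x(z)=w_z$.

Send the content of $z\in T_x$ to $x$ up the tree, and that of $z\in T_r\setminus T_x$ through the root. If this route has delay $d$ and its last link has rate $\nu$, put
$$\pi_z=w_ze^{-d}(1-1/\nu)\ge0 .$$
Put $\pi_z=0$ for $z\notin T_r$. By (2), the prescribed rates give $F_x\ge\sum_z\pi_z+\lambda M(x)$.

For a core agent $v\ne x$, let $d'(z|v)$ be the smallest delay of a route that avoids $x$. For $v\in C_p$, let $d'(z|v)$ be $0$ if $z=v$ and $\infty$ otherwise. We claim that for all $v\ne x$ and $s>0$,
$$E_v(s):=\sum_z\big(w_ze^{-d'(z|v)-1/s}-\pi_z\big)_+\le\lambda s. \tag{6}$$
This suffices, because any feasible rates $(s_v)$ of $x$ then give
$$F_x\le\sum_z\pi_z+\sum_vE_v(s_v)\le\sum_z\pi_z+\lambda M(x).$$

*Case $v=z\in C_p$.* We need $\pi_z\ge\Phi(w_z)$. Equality holds if $z\notin T_r$ or if $x$ follows $z$. Otherwise $\pi_z=(1-o(1))w_ze^{-1/\mu_z}$, while $\Phi(w_z)\le(1-1/L)w_ze^{-1/\mu_z}$.

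*Case $v=r$.* Here $E_r(s)=(S'_xe^{-1/s}-\Phi(S'_x))_+\le\lambda s$.

*Case $v\in C_c\setminus\{r\}$.* A route to $v$ either only climbs the tree or passes through the root. Let $E^{\uparrow}$ and $E^{r}$ be the sums in (6) for these two kinds of routes, so that $E_v(s)\le E^{\uparrow}+E^{r}$.

For large $\nu$, write $e^{-1/\nu}(1-1/\nu)=e^{-\gamma(\nu)}$, where $\gamma(\nu)\le2.01/\nu$. We use $(e^{-1/s}-e^{-a})_+\le(a-1/s)_+\le a^2s/4$ for $a\ge0$.

A route through the root that avoids $x$ requires $x\ne r$ and $z\in T_r\setminus T_x$. It leaves the root on a link of delay at least $1/(1.01R)$. Hence $E^r=0$ if $x=r$, and otherwise (5) gives
$$E^{r}\le S'_x\Big(\gamma(\rho_x)-\frac1{1.01R}-\frac1s\Big)_+\le\lambda R^2\Big(\frac{1.1}R-\frac1s\Big)_+\le0.31\lambda s. \tag{7}$$

Suppose that $v$ is a child of $x$. Then $E^{\uparrow}=(S_ve^{-1/s}-\Phi(S_v))_+\le\lambda s$, which proves (6) if $E^r=0$. If $E^r>0$, then $R<1.1s$ by (7), and
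$$E^{\uparrow}\le S_v\gamma(\nu_v)\le2.04\lambda\nu_v\le0.39\lambda s .$$

Suppose that $v$ is not a child of $x$. Consider the content that climbs to $v$ while avoiding $x$. Its prescribed route continues to a proper ancestor $v'$ of $v$, and then enters $x$ on one link of rate $\nu$. Either $v'$ is a child of $x$ and $\nu=\nu_{v'}$, or $v'=r$ and $\nu=\rho_x$. In both cases $\nu\ge(0.98/0.17)\nu_v$, so $t(v,v')+\gamma(\nu)\le1.6/\nu_v$. Therefore
$$E^{\uparrow}\le S_v\Big(\frac{1.6}{\nu_v}-\frac1s\Big)_+\le0.65\lambda s .$$
Adding (7) proves (6) in the remaining situations.

**Step 5: No periphery agent can gain.** Fix $y\in C_p$, and let $G(x)=\sum_zp(z|y)e^{-d(z|x)}$ for $x\in C_c$. These values do not depend on the rates of $y$, and $G(r)\ge p_0S_r\to\infty$. For $x\ne r$, the bounds $p_0w_z\le p(z|y)\le w_z/p_0$ and (5) give
$$G(x)-G(r)\le\frac{S_x\,t(x,r)}{p_0}-p_0S'_x\big(1-e^{-1/(1.01R)}\big)\le(0.21-0.9)p_0\lambda R<0 .$$

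There is an $\eta=o(1)$ such that every core agent receives each $z\in T_r$ with a delay in $[1/\mu_z,\,1/\mu_z+\eta]$. No other content reaches the core. Let $s_1\ge s_2$ be the two largest rates that a deviation of $y$ gives to core agents.

If $s_2=0$ or $1/s_2\ge1/s_1+\eta$, only the first core link matters, and
$$U(y)\le e^{-1/s_1}G(r)+(M_p-s_1)/e .$$
For large $K$ this is at most $e^{-1/M_p}G(r)$, because $(e^{-1/M_p}-e^{-1/s})/(M_p-s)$ has a positive infimum on $[0,M_p)$.

Otherwise $1/s_1>1/s_2-\eta\ge2/M_p-\eta$, and for large $K$,
$$U(y)\le e^{-2/M_p+2\eta}G(r)+M_p/e<e^{-1/M_p}G(r).$$
So following only the root is a best response. ∎

### C.2 The Budget Spent on Copying

From now on, let $\tau=\sqrt K/M_c$.

**Lemma 6.** *Consider equilibria of the audience game on admissible cores, with $M_c=O(\sqrt K)$ and $W$ bounded away from zero. There are a number $A=p_0e^{1/M_p}W-o(1)$ and vectors $\mu,b\ge0$ such that $W\le H(\mu)+o(1)$, $\|b\|_1\le BK$, and*
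$$\frac1{\mu_z}\ge\frac1{b_z}+\tau\sqrt{Ae^{1/\mu_z}}\qquad\text{whenever }\mu_z>0. \tag{8}$$

*Proof.* Choose $y$ with $U(y)\ge KW$. Let $x$ be a collector with budget $M$. By Proposition 2, $M\to\infty$ uniformly over collectors. Put $\varepsilon=M^{-1/2}$, and let $x$ deviate to the feasible rates
$$(1-\varepsilon)\mu(v|x)+\frac{\varepsilon M}{M_p}\,\mu(v|y),\qquad v\ne x .$$

Take a shortest route from $z$ to $y$, and put $d=d(z|y)-1/M_p\ge0$. If the route visits $x$, then $x$ now receives $z$ with delay at most $d/(1-\varepsilon)$. If it does not, redirect its last link, of delay $\ell\ge1/M_p$, to $x$. This saves at least $\ell(1-\varepsilon M_p)\ge1/M_p-\varepsilon$, so the new delay is at most $d+\varepsilon$.

In both cases, using (1), the new discount factor is at least $e^{-d}-\varepsilon$. Since the deviation is not profitable,
$$F_x\ge p_0e^{1/M_p}KW-\varepsilon K .$$

In the formula for $F_x$ in Lemma 4, the terms with $v\in C_p$ sum to at most $M_c/e=o(K)$. So for a suitable $A=p_0e^{1/M_p}W-o(1)$, every collector satisfies
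$$\lambda_x\Big(\sum_{v\in C_c}\mu(v|x)\Big)^2\ge\lambda_x\sum_{v\in C_c}\mu(v|x)^2\ge AK .$$
The total rate $P(x)$ that $x$ spends on periphery agents therefore obeys
$$\frac{P(x)}{M(x)}\le1-\tau\sqrt{A/\lambda_x}. \tag{9}$$

Let $\mu_z$ be the largest rate at which a collector follows $z$. If $\mu_z>0$, choose such a collector $x$ and put $b_z=\mu_zM(x)/P(x)$. Otherwise put $b_z=0$. Then $\|b\|_1\le\sum_xM(x)\le BK$. Dividing (9) by $\mu_z$ and using $\lambda_x\mu_z^2\le e^{-1/\mu_z}$ gives (8).

Finally, every route from $z$ through the core to a periphery agent has delay at least $1/\mu_z+1/M_p$. Hence $W\le H(\mu)+M_p/(eK)$. ∎

### C.3 Proof of Proposition 3

*Order of $W_{\rm aud}$.* If there is no collector, then $U(y)\le M_p/e$. Together with Proposition 2 and $W\le1$, this gives the upper bound.

For the lower bound we may assume $M_c\le\sqrt K$. Take a priced vector with $\delta M_c^2-1\le N\le\delta M_c^2$. For a small constant $\delta$, we have $N/(BK)\le\delta/B$ and $R\le\sqrt{L\delta}\,M_c$, so Lemma 5 applies with $\varepsilon=\frac12$. By (2) and Lemma 1(a),
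$$H(\mu)=e^{-1/M_p}\frac{\lambda R^2}K\ge e^{-1/M_p}\frac N{L^2K}=\Omega(M_c^2/K).$$

*Sufficiency of $M_c/\sqrt K\to\infty$.* We may assume $M_c\le K^{2/3}$. For small $\varepsilon>0$, take a priced vector with $N=(1-2\varepsilon)BK-O(1)$. Then $R=O(\sqrt K)=o(M_c)$. Lemmas 5 and 1(c) give $W_{\rm aud}\ge W_1-2\varepsilon-o(1)$. Now let $\varepsilon\to0$, and use the upper bound of Proposition 1.

*Necessity.* Suppose that along a subsequence $M_c=O(\sqrt K)$, and that there are equilibria with $W=W_1-o(1)$. By (8), $1/\mu_z\ge1/b_z+\tau\sqrt A$ whenever $\mu_z>0$. Hence
$$W\le e^{-\tau\sqrt A}H(b)+o(1)\le e^{-\tau\sqrt A}W_1+o(1).$$
This is a contradiction, since $\tau$, $A$ and $W_1$ are bounded away from zero. ∎

## D PROOF OF PROPOSITION 4

Here we take $p_0=1$, so that $w_z=1$ and $k=36$. The assumptions give $\tau\le1/(5B)\le1/10$. The formula for $W_1$ follows from (3) with $\beta=1$.

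*Lower bound.* We may assume $M_c\le K^{2/3}$, since this changes $\tau$ by $o(1)$. For small $\varepsilon>0$, let all entries of $\mu$ equal
$$s=\frac{1-\varepsilon}{1/B+\tau}.$$
Then $s\ge1$, so $\mu$ is priced. Using $5B\tau\le1$, we have
$$\frac N{BK}+\frac R{M_c}=s\Big(\frac1B+\tau\Big)=1-\varepsilon,\qquad \frac{6R}{M_c}=6s\tau\le1-\varepsilon .$$
Lemma 5 gives $W_{\rm aud}\ge(1-o(1))e^{-1/M_p-1/s}$. Letting $\varepsilon\to0$ yields $W_{\rm aud}\ge(1-o(1))e^{-\tau}W_1$.

*Upper bound.* It suffices to consider sequences of equilibria along which $\tau$ converges and $W$ is bounded away from zero. If $\tau\to0$, the upper bound of Proposition 1 gives the claim. Otherwise Lemma 6 applies, with $A=e^{1/M_p}W-o(1)$.

Put $u_z=e^{-1/\mu_z}$ and $\beta=1/(1-\tau/2)$, so that $\beta\le B$. For $u_z>0$, inequality (8) and $\sqrt t\ge1+\frac12\ln t$ give
$$-\ln u_z\ge\frac1{b_z}+\tau+\frac\tau2\ln\frac A{u_z}.$$
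Solving for $u_z$, we obtain
$$u_z\le e^{-\beta/b_z}\,e^{-\beta\tau}A^{-\beta\tau/2},$$
which also holds when $u_z=0$.

Since $W\le H(\mu)+o(1)$, the average of the $u_z$ is at least $A-o(1)$. Averaging and applying (3) gives
$$A-o(1)\le e^{-\beta(1/B+\tau)}A^{-\beta\tau/2}.$$
As $1+\beta\tau/2=\beta$, it follows that $A\le e^{-1/B-\tau}+o(1)$. Therefore $W\le(1+o(1))e^{-\tau}W_1$. ∎
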